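# Residual Counts: Observed Belief Beyond One Known Participant, for Priors of Bounded Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ-diversity criterion rests on a formula for what an adversary believes about one individual after seeing a generalized table. That formula assumes that she knows nobody else in the individual's block. We remove this assumption. Suppose that the block has $n$ tuples, that she knows $r$ other participants, and that their priors and the block average differ by a factor of at most $\gamma$. The target's own prior is unrestricted.

We show that, in a large population, the same formula evaluated at suitable *residual counts* is correct to within a factor $(1+4\varepsilon)^8$, where $\varepsilon=\min\{\gamma^2/n,\ r\gamma^4/n^2\}$. The bound still holds if the priors only satisfy the ratio condition after rescaling. In that class the original formula can be wrong by a factor $1+r(\gamma^2-1)/n$, and for $r\ge1$ and $\gamma\ge\sqrt2$ the corrected one can be wrong by $(1+\varepsilon/16)^{1/2}$. So our logarithmic error bound is tight up to an absolute constant. Finite populations with small sampling fractions cost one additional error term.

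The main step is an inequality for permanents. For every $n\times n$ matrix with entries in $[1,\gamma]$, each marginal of the weighted random permutation is within a factor $(1+\gamma^2/n)^8$ of the corresponding entry of the doubly stochastic scaling.

## 1. Introduction

A publisher of microdata usually coarsens the identifying attributes, so that the records fall into blocks and each person is hidden among the members of a block. To decide whether such a table is safe, the publisher needs to know what a reader can infer from it.

Machanavajjhala, Kifer, Gehrke and Venkitasubramaniam [20, Theorem 3.1] answered this question for an adversary, Alice, who knows the population distribution $f$ and knows that one person, Bob, is in the table. Let Bob's quasi-identifier $q$ be generalized to $q^\star$, and let the sensitive value $s$ occur $n_s$ times in the $q^\star$-block. Then Alice's belief that Bob has the value $s$ is

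$$\frac{n_s\,f(s|q)/f(s|q^\star)}{\sum_{s'}n_{s'}\,f(s'|q)/f(s'|q^\star)}.\tag{1}$$

From (1) they derived ℓ-diversity, which asks that the counts $n_s$ be well spread. However, an adversary who knows one participant often knows many. If a table covers the employees of a company, the staff directory reveals all of them.

### 1.1. The Effect of Knowing Other Participants

**An Example.** A block has 100 tuples, and exactly one of them shows heart disease. Bob's prior equals the average $f(\cdot|q^\star)$, so (1) gives him a 1% chance of heart disease. Now suppose that Alice also knows the other 99 patients. Each has one quarter of the average odds of heart disease and is otherwise average. Her belief about Bob becomes $1/(1+99/4)\approx3.88\%$.

Making the block larger does not remove this discrepancy. The effect is well known, and so is the fact that the exact belief is a ratio of permanents [18, 25]. We want a formula as simple as (1) whose error is provably small.

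The natural repair is to subtract from each $n_s$ the number of tuples that the other known participants are expected to occupy, computing these expectations from the reduced counts themselves. In the example this gives $3.78\%$. The repair is an instance of iterative proportional fitting [3, 24]. Our contribution is to determine its worst-case error.

### 1.2. Contributions and Paper Outline

Section 2 sets up the model and defines $\gamma$-bounded priors. Section 3 states the main theorem. For $\gamma$-bounded priors and a large population, the repaired formula has logarithmic error at most $8\log(1+4\varepsilon)$, where $\varepsilon=\min\{\gamma^2/n,\ r\gamma^4/n^2\}$. The bound does not depend on the number of sensitive values or on how rare they are. At $r=0$ it is zero, and we recover (1).

Section 4 proves the underlying inequality for permanents. The earlier results for general matrices with entries in $[1,\gamma]$ that we know of treat $\gamma$ as a constant [6, 22, 26]. Ours holds for all $n$ and $\gamma$. Section 5 gives a matching lower bound for $r\ge1$ and $\gamma\ge\sqrt2$. In that range, the worst-case relative error in a large population tends to zero exactly when $\gamma=o(\sqrt n)$.

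Section 6 shows how to compute residual counts and applies them to ℓ-diversity. Section 7 covers related work, and Section 8 concludes. Finite populations are treated in Appendix A.

## 2. Model and Notation

**Basic Notation.** Fix a $q^\star$-block with $n\ge2$ tuples. Tuple $j$ has sensitive value $s(j)$. Let $\mathcal S$ be the set of values that occur in the block, and let $n_s\ge1$ be their counts.

In the population, $N_q$ people have quasi-identifier $q$, and $N_{q,s}$ of them have value $s$. Thus $f(s|q)=N_{q,s}/N_q$. Let $N_s$ be the sum of $N_{q,s}$ over all $q$ that generalize to $q^\star$, so that $f(s|q^\star)\propto N_s$. We write $(x)_k=x(x-1)\cdots(x-k+1)$. Logarithms are natural.

**The Adversary's Knowledge.** We use the random worlds of [20]. Alice knows all the $N_{q,s}$, all assignments of sensitive values with these counts are equally likely, and the table is a simple random sample.

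In addition, Alice knows that individuals $0,1,\dots,r$ are in the block, where $0\le r\le n-1$, and she knows their quasi-identifiers $q_0,\dots,q_r$. Bob is individual $0$. Put

$$u=n-r,\qquad w_{is}=\frac{f(s|q_i)}{f(s|q^\star)}\quad(s\in\mathcal S).$$

For an assignment $\tau=(\tau_0,\dots,\tau_r)$ of values to the known individuals, let $k_s$ count the $i$ with $\tau_i=s$. Let $k_{q,s}$ count those that also have $q_i=q$. Only assignments with $k_s\le n_s$ for all $s$ are possible.

**Lemma 2.1.** *Given the published table,*

$$\Pr(\tau)\ \propto\ \prod_{q,s}(N_{q,s})_{k_{q,s}}\prod_s\frac{(n_s)_{k_s}}{(N_s)_{k_s}}.\tag{2}$$

*Proof.* We count worlds as in [20]. The number of population assignments that extend $\tau$ is proportional to the first product. For each of them, the rest of the block can be sampled in

$$\prod_s\binom{N_s-k_s}{n_s-k_s}=\prod_s\binom{N_s}{n_s}\frac{(n_s)_{k_s}}{(N_s)_{k_s}}$$

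ways. The other blocks contribute a factor that does not depend on $\tau$. □

When the population grows with $f$ fixed, (2) tends to the *large-population law*

$$\Pr(\tau)\ \propto\ \prod_{i=0}^r w_{i\tau_i}\prod_s(n_s)_{k_s}.\tag{3}$$

This is also the posterior when the members of the block draw their values independently from their priors. The laws (2) and (3) coincide if $r=0$. They also coincide if $r=n-1$ and the $q_i$ are distinct. Under either law, Alice's *observed belief* is $\beta_s=\Pr(\tau_0=s)$.

**Definition 2.1** ($\gamma$-bounded priors). *The priors are $\gamma$-bounded if there are positive numbers $a_q$ and $b_s$ such that*

$$a_qb_s\le f(s|q)\le\gamma\,a_qb_s\qquad\text{for all } q\in\{q_1,\dots,q_r,q^\star\},\ s\in\mathcal S.$$

For example, this holds if $f(s|q)\le\gamma f(s|q')$ whenever $q$ and $q'$ generalize to $q^\star$, a condition analogous to amplification [7]. The definition does not involve Bob's prior, which may vanish on some values.

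**Matrices.** Let $K$ be a positive $n\times n$ matrix, and let $K(i|j)$ be $K$ without row $i$ and column $j$. Draw a permutation $\sigma$ with probability proportional to $\prod_iK_{i\sigma(i)}$. Its *marginal matrix* is

$$P_{ij}=\Pr(\sigma(i)=j)=K_{ij}\operatorname{per}K(i|j)/\operatorname{per}K .$$

A *scaling* of $K$ is a matrix $(x_iK_{ij}y_j)$ with $x,y$ positive. By Sinkhorn's theorem [24], $K$ has exactly one doubly stochastic scaling $D$. Neither $P$ nor $D$ changes when $K$ is scaled. We write $P_i$ and $D_i$ for their rows.

We compare positive vectors in Hilbert's projective distance

$$d(v,y)=\log\max_j\frac{v_j}{y_j}-\log\min_j\frac{v_j}{y_j}.$$

If $v$ and $y$ have the same sum, then $|\log(v_j/y_j)|\le d(v,y)$ for every $j$.

## 3. Observed Belief With Many Known Participants

### 3.1. Residual Counts

**Definition 3.1** (Residual counts). *The residual counts are the positive numbers $h_s$, $s\in\mathcal S$, that satisfy*

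$$h_s=n_s-\sum_{i=1}^r\frac{h_sw_{is}}{\sum_{s'}h_{s'}w_{is'}}.\tag{4}$$

*The residual belief is*

$$\hat\beta_s=\frac{h_sw_{0s}}{\sum_{s'}h_{s'}w_{0s'}}.\tag{5}$$

Thus (5) is (1) with $h_s$ in place of $n_s$, and each term subtracted in (4) is the same formula for another participant.

Let $W$ be the $n\times n$ matrix with $W_{ij}=w_{i,s(j)}$ for $1\le i\le r$ and $W_{ij}=1$ for $i>r$.

**Lemma 3.1.** *The residual counts exist and are unique. Let $P$ and $D$ be the marginal matrix and the doubly stochastic scaling of $W$. Then $h_{s(j)}=u\,n_{s(j)}D_{nj}$, and under (3),*

$$\beta_s=\frac{\sum_{j:s(j)=s}w_{0s}P_{nj}}{\sum_jw_{0,s(j)}P_{nj}},\qquad \hat\beta_s=\frac{\sum_{j:s(j)=s}w_{0s}D_{nj}}{\sum_jw_{0,s(j)}D_{nj}}.\tag{6}$$

*Proof.* With $y_j=h_{s(j)}/n_{s(j)}$, Equation (4) reads

$$\frac1{y_j}=1+\sum_{i=1}^r\frac{W_{ij}}{\langle W_i,y\rangle}.\tag{7}$$

Multiplying by $y_j$ and summing shows that any positive solution has $\sum_jy_j=u$. Hence $W_{ij}y_j/\langle W_i,y\rangle$ is doubly stochastic, which forces $y=uD_n$. Conversely, the column sums of $D$ show that $uD_n$ solves (7), and equal columns of $W$ give it equal coordinates. This proves the claims about $h$ and $\hat\beta$.

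The factor $\prod_s(n_s)_{k_s}$ in (3) counts the injections of the known individuals into the tuples that realize $\tau$. The injections that send Bob to tuple $j$ have total weight $w_{0,s(j)}\operatorname{per}W(n|j)/(u-1)!$. This gives the formula for $\beta$. □

### 3.2. The Main Theorem

For a finite population, let $m_q$ be the number of $i\in\{0,\dots,r\}$ with $q_i=q$. Define the *sampling fraction* $\varphi$ as the largest of the ratios $n_s/N_s$ and $m_q/N_{q,s}$, over $s\in\mathcal S$ and over those $q$ with $m_q\ge2$.

**Theorem 3.1.** *Suppose that the priors are $\gamma$-bounded, and put*

$$\varepsilon=\min\Big\{\frac{\gamma^2}{n},\ \frac{r\gamma^4}{n^2}\Big\},\qquad\delta=8\log(1+4\varepsilon).$$

1. *Under the large-population law (3), every $s\in\mathcal S$ satisfies*
$$e^{-\delta}\hat\beta_s\le\beta_s\le e^{\delta}\hat\beta_s .$$
2. *There are absolute constants $c,C>0$ with the following property. If $\xi=\sqrt{\varphi\log(n+1/\varphi)}\le c$, then the same bounds hold under the finite-population law (2), with $\delta$ replaced by $\delta+C\gamma\xi$.*

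Part 1 also applies to a finite population whenever (2) and (3) coincide. In particular, $r=0$ gives $\delta=0$ and $h_s=n_s$, which is Theorem 3.1 of [20].

*Proof.* We prove part 1 from Theorems 4.1 and 4.2 below. Part 2 is proved in Appendix A.

Put $q_i=q^\star$ for $i>r$. The matrix $W$ is a scaling of

$$K_{ij}=\frac{f(s(j)|q_i)}{a_{q_i}b_{s(j)}},\tag{8}$$

which has entries in $[1,\gamma]$ and has equal rows $r+1,\dots,n$. By (6), it suffices to show that every such matrix satisfies

$$d(P_n,D_n)\le\delta.\tag{9}$$

For $r=0$ both rows are uniform. Let $r\ge1$ and $\kappa=\gamma^2/n$, so that $\varepsilon=\kappa\min\{1,r\kappa\}$.

If $r\kappa\ge1/4$, then $\kappa\le4\varepsilon$, and (9) follows from Theorem 4.1.

If $r\kappa<1/4$, then $u>3n/4$ and $\varepsilon=r\kappa^2<1/16$. So $\eta=r\gamma^4/u^2\le16\varepsilon/9<1/9$. Theorem 4.2 gives $d(P_n,D_n)\le2\eta/(1-\eta)\le4\varepsilon\le\delta$. □

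## 4. Marginals and Doubly Stochastic Scaling

**Theorem 4.1.** *Let $K$ be an $n\times n$ matrix with entries in $[1,\gamma]$, and let $L=1+\gamma^2/n$. Then $d(P_i,D_i)\le8\log L$ for every row $i$. In particular,*

$$L^{-8}D_{ij}\le P_{ij}\le L^8D_{ij}\qquad\text{for all }i,j.$$

By symmetry it suffices to treat row $n$. We subtract $1$ from every entry of $K$, which turns its minors into averages of sums over partial matchings. These sums almost satisfy a system of mean-field equations (Section 4.1), and the averaging changes them little (Section 4.2). The scaling factors almost satisfy the same system, and the system is stable (Section 4.3). Section 4.4 combines these facts.

### 4.1. Partial Matchings

Let $G$ be a bipartite graph whose vertices are rows and columns, with edge weights $B_{ij}\ge0$. For a matching $M$, let $B(M)$ be the product of its edge weights, and let $k(M)$ be the number of unmatched rows. For $t>0$ put

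$$Z_G(t)=\sum_MB(M)\,t^{k(M)},\qquad z^G_v=\frac{Z_{G-v}(t)}{Z_G(t)}.$$

Let $\lambda_v=t$ if $v$ is a row and $\lambda_v=1$ if $v$ is a column. If $M$ is drawn with probability proportional to its term in $Z_G(t)$, then $\pi_v^G=\lambda_vz_v^G$ is the probability that $v$ is unmatched. Splitting the sum according to the partner of $v$ gives

$$1/z_v^G=\lambda_v+\sum_bB_{vb}\,z_b^{G-v},\tag{10}$$

where $b$ ranges over the side opposite to $v$.

The sign statements in the next lemma are due to Heilmann and Lieb [14].

**Lemma 4.1.** *Let $a\neq v$. Then $\pi_a^{G-v}\ge\pi_a^G$ if $a$ and $v$ are on opposite sides, and $\pi_a^{G-v}\le\pi_a^G$ if they are on the same side. The increases on the side opposite to $v$ add up to at most $1$.*

*Proof.* We use induction on the number of vertices and compare

$$1/z_a^G=\lambda_a+\sum_bB_{ab}z_b^{G-a},\qquad 1/z_a^{G-v}=\lambda_a+\sum_{b\ne v}B_{ab}z_b^{G-a-v}.$$

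If $a$ is opposite to $v$, then every $b$ is on the side of $v$. By induction the second sum has no larger terms, and it omits one term. If $a$ is on the side of $v$, then every $b$ is opposite to $v$, and the second sum has no smaller terms. This proves the signs.

Consider the number of unmatched vertices opposite to $v$ minus the number on the side of $v$. It is the same for every matching, and it grows by $1$ when $v$ is deleted. The expected number on the side of $v$ does not grow. Hence the expected number on the opposite side grows by at most $1$. □

From now on $B_{ij}=K_{ij}-1\in[0,\gamma-1]$, and $H$ is the complete bipartite graph on rows $1,\dots,n-1$ and columns $1,\dots,n$. Write $x_i(t)=z_i^H$ for rows and $y_j(t)=z_j^H$ for columns.

**Definition 4.1.** *Positive vectors $x\in\mathbb R^{n-1}$ and $y\in\mathbb R^n$ form an $R$-solution at $t$ if*

$$\frac1{x_i}=\alpha_i+\sum_jB_{ij}y_j,\qquad\frac1{y_j}=\omega_j+\sum_{i<n}B_{ij}x_i\tag{11}$$

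*for some $\alpha_i\in[t,Rt]$ and $\omega_j\in[1,R]$.*

**Corollary 4.1.** *The pair $(x(t),y(t))$ is a $(1+(\gamma-1)/t)$-solution at $t$.*

*Proof.* By (10), Equation (11) holds with

$$\alpha_i=t+\sum_jB_{ij}(\pi_j^{H-i}-\pi_j^H),\qquad\omega_j=1+\frac1t\sum_{i<n}B_{ij}(\pi_i^{H-j}-\pi_i^H).$$

By Lemma 4.1, both sums lie in $[0,\gamma-1]$. □

### 4.2. Averaging Over $t$

We use two published results.

**The Heilmann–Lieb Theorem [14].** For a graph $G$ on $|G|$ vertices with nonnegative edge weights, the polynomial $\mu_G(z)=\sum_M(-1)^{|M|}B(M)z^{|G|-2|M|}$ has only real zeros, and the zeros of $\mu_{G-v}$ weakly interlace them. Consequently $\mu_{G-v}(z)/\mu_G(z)=\sum_mc_m/(z-\theta_m)$ with $c_m\ge0$ and $\theta_m$ real.

**Prékopa's Theorem [23].** Integrating a log-concave function over one of its variables gives a log-concave function of the others.

For our graph, $\mu_H(z)=(-1)^{n-1}zZ_H(-z^2)$ and $\mu_{H-j}(z)=(-1)^{n-1}Z_{H-j}(-z^2)$. So the zeros of $Z_H$ are real and nonpositive, and $y_j(t)=z\mu_{H-j}(z)/\mu_H(z)$ at $z=\sqrt{-t}$. Taking real parts in the last identity, we obtain

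$$Z_H(t)=\prod_{m=1}^{n-1}(t+\rho_m),\qquad y_j(t)=\sum_mc_{jm}\frac{t}{t+\theta_m^2},\qquad\rho_m,\,c_{jm}\ge0.\tag{12}$$

Let $\Lambda$ be a random variable on $(0,\infty)$ with density proportional to $e^{-t}Z_H(t)$. Put $\bar t=\mathbb E\Lambda$ and $v_j=\mathbb E\,y_j(\Lambda)$.

**Lemma 4.2.**

1. *The vector $v$ is proportional to $(\operatorname{per}K(n|j))_j$, and $\sum_jv_j=\bar t$.*
2. *We have $\bar t\ge n/\gamma$ and $\operatorname{Var}\Lambda\le n$.*
3. *For every $j$, $\ L^{-1}y_j(\bar t)\le v_j\le y_j(\bar t)$.*

*Proof.* **The minors.** Expanding each product $\prod_i(1+B_{i\sigma(i)})$ gives

$$\operatorname{per}K(n|j)=\sum_{M\text{ in }H-j}B(M)\,k(M)!=\int_0^\infty e^{-t}Z_{H-j}(t)\,dt.$$

Hence $v_j=\operatorname{per}K(n|j)/I$, where $I=\int_0^\infty e^{-t}Z_H(t)\,dt=\sum_{M\text{ in }H}B(M)\,k(M)!$. A matching of $H$ leaves $k(M)+1$ columns unmatched, so

$$\sum_jv_j=\frac1I\sum_{M\text{ in }H}B(M)\,(k(M)+1)!=\bar t.\tag{13}$$

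**The mean.** Draw an injection $\sigma$ of the rows of $H$ into the columns, with probability proportional to $\prod_iK_{i\sigma(i)}$. Then discard each of its edges $ij$ independently with probability $1/K_{ij}$.

A matching $M$ extends to $(k(M)+1)!$ injections, so it results with probability proportional to $B(M)(k(M)+1)!$. By (13), $1/\bar t=\mathbb E[1/(k(M)+1)]$ in this experiment. Every edge is discarded with probability at least $1/\gamma$, so $k(M)$ stochastically dominates a binomial variable with parameters $n-1$ and $1/\gamma$. Therefore

$$\frac1{\bar t}\le\frac{1-(1-1/\gamma)^n}{n/\gamma}\le\frac\gamma n.$$

**The variance.** We follow the scaling argument used to bound the variance of information content [8]. For $\alpha>0$ let $J(\alpha)=\int_0^\infty e^{-\alpha t}Z_H(t)\,dt$. By (12),

$$\alpha^nJ(\alpha)=\int_0^\infty e^{-t}\prod_{m=1}^{n-1}(t+\alpha\rho_m)\,dt.$$

The integrand is log-concave in $(t,\alpha)$, so $\alpha^nJ(\alpha)$ is log-concave. The second derivative of its logarithm at $\alpha=1$ is $\operatorname{Var}\Lambda-n$. Hence $\operatorname{Var}\Lambda\le n$.

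**The average.** Part 2 gives $\mathbb E\Lambda^2\le\bar t^2+n\le L\bar t^2$. For $\rho\ge0$, Jensen's inequality and the Cauchy–Schwarz inequality give

$$\frac{\bar t}{\bar t+\rho}\ \ge\ \mathbb E\frac{\Lambda}{\Lambda+\rho}\ \ge\ \frac{(\mathbb E\Lambda)^2}{\mathbb E[\Lambda(\Lambda+\rho)]}\ \ge\ \frac1L\cdot\frac{\bar t}{\bar t+\rho}.$$

Applying this to each term of $y_j$ in (12) proves part 3. □

### 4.3. Stability of the Mean-Field Equations

For $t>0$ consider, on the positive orthant, the function

$$F_t(x,y)=t\sum_{i<n}x_i+\sum_jy_j+\sum_{i<n,\,j}B_{ij}x_iy_j-\sum_{i<n}\log x_i-\sum_j\log y_j .$$

It tends to infinity when any coordinate tends to $0$ or $\infty$, so it has a minimizer $(\hat x(t),\hat y(t))$. Setting the derivatives to zero shows that the minimizer is a $1$-solution at $t$. Put $\hat Y(t)=\sum_j\hat y_j(t)$.

**Lemma 4.3.**

1. *Every $R$-solution at $t$ satisfies $R^{-1}\le y_j/\hat y_j(t)\le R$. If all $\alpha_i$ equal $t$, the upper bound improves to $1$.*
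2. *If $t\le t'$, then $1\le\hat y_j(t')/\hat y_j(t)\le t'/t$.*
3. *The function $\hat Y(t)/\sqrt t$ is nonincreasing.*

*Proof.* Let $(x,y)$ and $(x',y')$ solve (11) with positive parameters $(\alpha,\omega)$ and $(\alpha',\omega')$. We claim that

$$\max_j\frac{y_j}{y'_j}\le\max\Big\{\max_i\frac{\alpha_i}{\alpha_i'},\ \max_j\frac{\omega'_j}{\omega_j}\Big\}.\tag{14}$$

Suppose that the left side, call it $Q$, exceeds the right side. The row equations give $1/x_i<Q/x_i'$ for every $i$. The column equations then give $1/y_j>1/(Qy_j')$ for every $j$. This contradicts the definition of $Q$. Parts 1 and 2 follow by applying (14) in both directions.

For part 3, put $a=\sqrt t$. Change variables to $z_i=ax_i$ for rows and $z_j=y_j/a$ for columns. Up to an additive constant, $F_t$ becomes $a\|z\|_1+E(z)$, where the function $E$ does not depend on $a$.

Let $z$ and $z'$ be the minimizers for $a<a'$. Adding the two inequalities that express their minimality gives $(a'-a)(\|z'\|_1-\|z\|_1)\le0$. So $\|z\|_1$ is nonincreasing in $a$.

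In the new variables, (11) reads $az_v+\sum_bB_{vb}z_vz_b=1$ at every vertex $v$. Subtracting the $n-1$ row equations from the $n$ column equations gives $a\sum_jz_j-a\sum_iz_i=1$. Hence

$$\hat Y(t)/\sqrt t=\sum_jz_j=\tfrac12\big(\|z\|_1+1/a\big),$$

which is nonincreasing. □

### 4.4. Proof of Theorem 4.1

Write $D_{ij}=x_i^*K_{ij}y_j^*$, normalized so that $\sum_{i=1}^nx^*_i=1$, and put $t^*=\sum_jy_j^*$. By Lemma 4.2(1), $d(P_n,D_n)=d(v,y^*)$.

**The scaling factors.** The entries of $D$ sum to $n$, so $t^*\ge n/\gamma$. The row and column sums of $D$ give

$$\frac1{x_i^*}=t^*+\sum_jB_{ij}y_j^*,\qquad\frac1{y_j^*}=(1+B_{nj}x_n^*)+\sum_{i<n}B_{ij}x_i^*.$$

In particular $x_n^*\le1/t^*\le\gamma/n$, and so $1\le1+B_{nj}x_n^*\le L$. After dropping $x_n^*$, we have an $L$-solution at $t^*$ in which every $\alpha_i$ equals $t^*$. By Lemma 4.3(1),

$$L^{-1}\le y_j^*/\hat y_j(t^*)\le1.\tag{15}$$

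**The minors.** Since $\bar t\ge n/\gamma$, Corollary 4.1 shows that $(x(\bar t),y(\bar t))$ is an $L$-solution at $\bar t$. By Lemmas 4.3(1) and 4.2(3),

$$L^{-2}\le v_j/\hat y_j(\bar t)\le L.\tag{16}$$

**Comparing $\bar t$ and $t^*$.** Let $\psi(t)=\hat Y(t)/t$. Since $\sum_jy_j^*=t^*$ and $\sum_jv_j=\bar t$, the bounds (15) and (16) give $\psi(t^*)\in[1,L]$ and $\psi(\bar t)\in[L^{-1},L^2]$. These two values therefore differ by a factor of at most $L^2$.

By Lemma 4.3(3), $\psi(t)/\psi(t')\ge\sqrt{t'/t}$ whenever $t\le t'$. So $\bar t$ and $t^*$ differ by a factor of at most $L^4$. Lemma 4.3(2) then gives $d(\hat y(\bar t),\hat y(t^*))\le4\log L$. Together with (16) and (15),

$$d(v,y^*)\le3\log L+4\log L+\log L=8\log L.\qquad\square$$

### 4.5. Few Known Participants

When most rows are equal, Lemma 4.1 gives a better bound directly.

**Theorem 4.2.** *Let $K$ have entries in $[1,\gamma]$ and equal rows $r+1,\dots,n$, where $1\le r\le n-1$. If $\eta=r\gamma^4/u^2<1$, where $u=n-r$, then*

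$$d(P_n,D_n)\le\log\frac{1+\eta}{1-\eta}.$$

*Proof.* Scale $K$ to a matrix $W$ whose last $u$ rows consist of ones and whose other entries are $W_{ij}=\gamma K_{ij}/K_{nj}\in[1,\gamma^2]$. Draw an injection $\sigma$ of rows $1,\dots,r$ into the columns with probability proportional to $\prod_iW_{i\sigma(i)}$. Let $p_j$ be the probability that column $j$ is unused. Then $p=uP_n$.

Define $p^i$ in the same way with row $i$ deleted. Define $p^{ij}$ with row $i$ and column $j$ deleted, and set $p^{ij}_j=0$. Lemma 4.1, with edge weights $W$ and $t\to0$, gives $p\le p^i$ and $p^{ij}\le p^i$ coordinatewise.

The vectors $p$ and $p^{ij}$ have sum $u$, and $p^i$ has sum $u+1$. So $\langle W_i,p\rangle$ and $\langle W_i,p^{ij}\rangle$ are both at least $u$, and both lie between $\langle W_i,p^i\rangle-\gamma^2$ and $\langle W_i,p^i\rangle$.

Let $Z$ be the total weight of the injections, with subscripts marking deleted rows and columns. Then

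$$Z=Z_{-j}+\sum_{i\le r}W_{ij}Z_{-i-j},\qquad Z_{-j}=Z_{-i-j}\langle W_i,p^{ij}\rangle.$$

Put $\Psi_j(y)=\sum_{i\le r}W_{ij}/\langle W_i,y\rangle$. It follows that

$$\frac1{p_j}=1+\sum_{i\le r}\frac{W_{ij}}{\langle W_i,p^{ij}\rangle}=1+\Psi_j(p)+\eta_j,\qquad|\eta_j|\le\eta.$$

By (7), the vector $\hat p=uD_n$ satisfies $1/\hat p_j=1+\Psi_j(\hat p)$. Let $Q=p_j/\hat p_j$ be the largest of the coordinate ratios. Then $\Psi_j(p)\ge\Psi_j(\hat p)/Q$, so

$$\frac{1+\Psi_j(\hat p)}Q=\frac1{p_j}\ge1-\eta+\frac{\Psi_j(\hat p)}Q.$$

Thus $Q\le1/(1-\eta)$. The same argument with the inequalities reversed shows that the smallest ratio is at least $1/(1+\eta)$. □

## 5. Tightness

**Theorem 5.1.** *Let $1\le r\le n-1$, and use the large-population law. In a block with $n$ distinct sensitive values:*

1. *For every $\gamma\ge1$, there are $\gamma$-bounded priors for which (1) is wrong by a factor $1+r(\gamma^2-1)/n$.*
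2. *For every $\gamma\ge\sqrt2$, there are $\gamma$-bounded priors and a value $s$ with $\hat\beta_s/\beta_s\ge(1+\varepsilon/16)^{1/2}$.*

*Proof.* Put $\Gamma=\gamma^2$, $g=\Gamma-1$ and $\kappa=\Gamma/n$. Fix $m$ with $1\le m\le r$, and put $\Delta=n+mg$.

Let $f(\cdot|q^\star)$ be uniform. Give individuals $1,\dots,m$ the prior proportional to $(\Gamma,1,\dots,1)$, and give Bob and the other known individuals the uniform prior. Such a population exists: let the first type have a small share, and balance it with a type that no known individual has. The choice $b=(\gamma,1,\dots,1)$ shows that these priors are $\gamma$-bounded.

Up to scaling, $W$ has $W_{i1}=\Gamma$ for $i\le m$, and all its other entries are $1$. So $\beta_1=P_{n1}=1/\Delta$, whereas (1) gives $1/n$. Taking $m=r$ proves part 1.

Let $z=\hat\beta_1=D_{n1}$. Then $D_{i1}=\Gamma z/(1+gz)$ for $i\le m$, and the first column sum gives

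$$\frac{m\Gamma z}{1+gz}+(n-m)z=1.$$

Hence $Q=\hat\beta_1/\beta_1=\Delta z\ge1$. Clearing the denominator gives $(\Delta-g)z+(n-m)gz^2=1$. Therefore

$$\Delta^2=(\Delta-g)\Delta Q+(n-m)gQ^2\le Q^2(\Delta^2-m\Gamma g),$$

that is,

$$Q^2-1\ge\frac{m\Gamma g}{\Delta^2-m\Gamma g}.$$

Now let $\Gamma\ge2$, so that $g\ge\Gamma/2$.

If $\Gamma\le n$, take $m=\min\{r,\lfloor1/\kappa\rfloor\}\ge\frac12\min\{r,1/\kappa\}$. Then $\Delta\le2n$, and $Q^2-1\ge m\kappa^2/8\ge\varepsilon/16$.

If $\Gamma>n$, take $m=1$. Then $\Delta^2-\Gamma g=n^2+(2n-1)g\le3n\Gamma$, and $Q^2-1\ge\kappa/6=\varepsilon/6$. □

The dependence on $\gamma^2/n$ in Theorem 4.1 cannot be avoided by choosing another scaling. For $m=1$, the matrix above has

$$\frac{P_{11}P_{22}}{P_{12}P_{21}}=\gamma^2\Big(1+\frac{\gamma^2-1}{n-1}\Big),$$

while this ratio equals $\gamma^2$ for every scaling of it. So every scaling misses some entry of $P$ by a factor of at least $(1+(\gamma^2-1)/(n-1))^{1/4}$.

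## 6. Computing and Using Residual Counts

**Computation.** Start from $h_s=n_s$, which corresponds to (1), and repeat the simultaneous update

$$h_s\leftarrow n_s\Big/\Big(\frac{u}{\sum_{s'}h_{s'}}+\sum_{i=1}^r\frac{w_{is}}{\sum_{s'}h_{s'}w_{is'}}\Big).$$

One round takes $O((r+1)|\mathcal S|)$ arithmetic operations. In the variables $y_j=h_{s(j)}/n_{s(j)}$, it is the Sinkhorn map $\Phi_W(y)=1/(W^{\mathsf T}(1/Wy))$, with reciprocals taken coordinatewise.

The convergence analysis is standard [9]. By Birkhoff's theorem [1], any scaling of a matrix with entries in $[1,\gamma]$ contracts $d$ by the factor $(\gamma-1)/(\gamma+1)$. So for $\gamma$-bounded priors,

$$d(\Phi_W(y),\Phi_W(y'))\le\Big(\frac{\gamma-1}{\gamma+1}\Big)^2d(y,y').\tag{17}$$

The entries within a row of $W$ differ by a factor of at most $\gamma^2$, so by (7) the initial distance to the solution is at most $2\log\gamma$. After $k$ rounds, (5) is therefore computed with logarithmic error at most $2e^{-4k/\gamma}\log\gamma$.

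**Diversity.** Following [20], counts sorted in decreasing order are *recursive $(c,\ell)$-diverse* if the first is less than $c$ times the sum of those from the $\ell$-th onward. Applied to residual counts, this test protects against an adversary who knows the $r$ other participants.

**Corollary 6.1.** *Assume the large-population law and $\gamma$-bounded priors, and let the residual counts be recursive $(c,\ell)$-diverse, with $\ell\ge2$. Suppose that Bob's prior is the block average and that Alice can rule out at most $\ell-2$ values for him. Then her posterior odds for each value are less than $c(1+4\varepsilon)^8$.*

*Proof.* Ruling out values amounts to taking $w_{0s}\in\{0,1\}$ with at most $\ell-2$ zeros. By (6) and (9), the odds for a remaining value $s$ are at most $e^\delta h_s/\sum_{s'}h_{s'}$, where $s'$ ranges over the other remaining values. This sum omits at most $\ell-1$ of the residual counts, so it exceeds $h_s/c$. □

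## 7. Related Work

### 7.1. Inference From Anonymized Tables

Li, Li and Zhang [18] consider an adversary with a prior for every member of a block. They express her belief through permanents and propose the Ω-estimate, which amounts to one column normalization followed by one row normalization. They assess its accuracy experimentally. Du, Teng and Zhu [5] use a maximum-entropy distribution as the adversary's estimate. Our estimate belongs to the same family as these two, and Theorems 3.1 and 5.1 give its worst-case distance from the Bayesian posterior for $\gamma$-bounded priors in a large population.

Wong et al. [25] give a sufficient condition for the belief in a value that occurs once in a block to stay below a threshold. Martin et al. [21] treat worst-case logical knowledge. Kifer [17] shows that an adversary can learn correlations from the table itself, an attack that lies outside our model.

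### 7.2. Permanents and Matrix Scaling

For two sensitive values, the comparison between $P$ and $D$ goes back to Hájek's analysis of rejective sampling [11]. McCullagh [22] gives a determinantal approximation, with relative error $O(1/n)$, for permanents of suitable sequences of doubly stochastic matrices. Harchaoui, Liu and Pal [13] and Duan, Lyu and Powell [6] prove limit theorems that relate weighted random permutations to entropic optimal transport. Han and Niles-Weed [12] and Liang and Han [19] bound divergences between permutation mixtures and product measures.

For fixed $\gamma$, this literature already suggests an error of order $1/n$. To our knowledge, what is new in Theorem 4.1 is a bound on every marginal, for all $n$ and $\gamma$, with the correct dependence on $\gamma^2/n$.

Arbitrary accuracy is available at a higher cost. There are randomized approximation schemes for the permanent [16], the fastest we know of being nearly cubic in $n$ [2]. Yi [26] gives a deterministic scheme for fixed $\gamma$, with an exponent that depends on $\gamma$.

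Several of our tools are borrowed. Integral formulas that turn matching polynomials into counts of perfect matchings are classical [10], and Yi uses a Gamma average of a signed matching polynomial. We subtract the lower bound on the entries, which keeps the weights nonnegative and makes the results of [14] available. Dong and Jain [4] use the same correlation inequality to approximate permanents within $(1+\epsilon)^n$.

## 8. Conclusions and Future Work

The belief formula behind ℓ-diversity extends to an adversary who knows any number of participants, once the published counts are replaced by residual counts. For $\gamma$-bounded priors in a large population, with $r\ge1$ and $\gamma\ge\sqrt2$, the worst-case logarithmic error is $\Theta(\log(1+\varepsilon))$.

Three questions remain open. We allow zeros in Bob's prior, but not in the priors of the other known participants. We have not optimized the exponent $8$. Finally, we do not know the best form of the finite-population term.

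## A. Finite Populations

We prove part 2 of Theorem 3.1 by writing (2) as a mixture of large-population laws with slightly perturbed priors. All implied constants are absolute. Since $\xi^2\ge\varphi\log2$, we may choose $c$ so that $\varphi\le\xi\le1/2$.

**Constructing the mixture.** For each $q$ with $m_q\ge1$, take an urn of $N_q$ balls, of which $N_{q,s}$ are labeled $s$. Deal disjoint, uniformly random hands of $\nu_q=\lfloor N_q/m_q\rfloor$ balls to the $m_q$ known individuals with quasi-identifier $q$. Let $A_{is}$ be the number of balls labeled $s$ in the hand of individual $i$.

If each individual draws one ball from his hand, the drawn balls form a uniform sample without replacement from each urn. Hence, as a function of $\tau$,

$$\mathbb E\prod_{i=0}^rA_{i\tau_i}\ \propto\ \prod_{q,s}(N_{q,s})_{k_{q,s}}.$$

Let $U_s$, $s\in\mathcal S$, be Gamma variables with shape $N_s-n_s+1$ and scale $1$, independent of each other and of the hands. Then

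$$\mathbb E\,U_s^{n_s-k_s}=\frac{(N_s-k_s)!}{(N_s-n_s)!}\ \propto\ \frac1{(N_s)_{k_s}}.$$

Define a joint law of $(\tau,A,U)$ by weighting the law of $(A,U)$ with

$$\prod_{i=0}^rA_{i\tau_i}\prod_s(n_s)_{k_s}U_s^{n_s-k_s}$$

and normalizing. The marginal law of $\tau$ is (2). Given $(A,U)$, the law of $\tau$ is (3) with weights $w'_{is}=A_{is}/U_s$.

**Concentration.** Condition on any $\tau$ of positive probability. Then $U_s$ is Gamma with shape $N_s-k_s+1=(1+O(\varphi))N_s$, and $N_s\ge1/\varphi$.

For $q=q_i$ put $\bar A_{is}=\nu_qf(s|q)$. If $m_q=1$, then $A_{is}=\bar A_{is}$. If $m_q\ge2$, then $\bar A_{is}\ge N_{q,s}/(2m_q)\ge1/(2\varphi)$.

In the second case, weighting by $\prod_iA_{i\tau_i}$ is the same as conditioning the drawn balls to have the labels $\tau$. So $A_{is}-\mathbf 1[\tau_i=s]$ is hypergeometric, with mean

$$(\nu_q-1)\frac{N_{q,s}-k_{q,s}}{N_q-m_q}=(1+O(\varphi))\bar A_{is}.$$

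The indicator itself is at most $2\varphi\bar A_{is}$.

Let $\mathcal E$ be the event that, for all $i$ and all $s\in\mathcal S$, the variable $A_{is}$ is within a factor $e^\zeta$ of $\bar A_{is}$ and $U_s$ is within a factor $e^\zeta$ of $N_s$. Chernoff bounds apply to Gamma variables and, by [15], to hypergeometric variables. So there are constants $c_1,C_1>0$ such that, for $C_1\varphi\le\zeta\le1$, each of these at most $2n^2$ conditions fails with probability at most $2e^{-c_1\zeta^2/\varphi}$.

Take $\zeta=C_2\xi$, where $C_2\ge C_1$ and $c_1C_2^2\ge5$, and choose $c\le1/C_2$. Then for every $\tau$,

$$\Pr(\mathcal E\mid\tau)\ge1-4n^2(n+1/\varphi)^{-5}\ge1-\varphi.\tag{18}$$

**The belief on $\mathcal E$.** Fix $(A,U)\in\mathcal E$, and let $K$ be the matrix (8). Obtain $K'$ by multiplying $K_{ij}$ by $A_{i,s(j)}/\bar A_{i,s(j)}$ for $i\le r$, and by $U_{s(j)}/N_{s(j)}$ for $i>r$. The matrix that Section 3.1 builds from the weights $w'$ is a scaling of $K'$. Let $P'$ and $D'$ be its marginal matrix and doubly stochastic scaling.

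The entries of $K'$ lie in $[e^{-\zeta},\gamma e^\zeta]$, and its last $u$ rows are equal. Applying (9) with $\gamma e^{2\zeta}$ in place of $\gamma$ gives

$$d(P'_n,D'_n)\le8\log(1+4e^{8\zeta}\varepsilon)\le\delta+64\zeta.$$

Let $y$ and $y'$ be the column scaling factors of $K$ and $K'$. They are fixed points of $\Phi_K$ and $\Phi_{K'}$. The values of these two maps differ coordinatewise by a factor of at most $e^{2\zeta}$. Since (17) also holds for $\Phi_K$,

$$d(y',y)\le4\zeta+\Big(\frac{\gamma-1}{\gamma+1}\Big)^2d(y',y).$$

Hence $d(y',y)\le4\gamma\zeta$ and $d(D'_n,D_n)\le2\zeta+4\gamma\zeta$.

Finally, up to a constant multiple, $w'_{0s}$ is within a factor $e^{2\zeta}$ of $w_{0s}$. By (6), $\Pr(\tau_0=s\mid A,U)$ is therefore within a factor $e^{\delta+O(\gamma\zeta)}$ of $\hat\beta_s$. Averaging shows that the same holds for $\Pr(\tau_0=s\mid\mathcal E)$.

**Removing the conditioning.** Because (18) holds for every $\tau$,

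$$(1-\varphi)\beta_s\le\Pr(\tau_0=s,\ \mathcal E)\le\beta_s,\qquad1-\varphi\le\Pr(\mathcal E)\le1.$$

So $\beta_s$ is within a factor $1/(1-\varphi)$ of $\Pr(\tau_0=s\mid\mathcal E)$. Since $\varphi\le\xi$ and $\zeta=C_2\xi$, the total logarithmic error is at most $\delta+C\gamma\xi$. □
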